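# The Exact Restricted Isometry Threshold of the Fast Band Restricted Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast band restricted thresholding (FBRT) algorithm of Zhao, Peng, Sun, and Cui recovers a rank $r$ matrix $\overline X$ from linear measurements with a single full singular value decomposition. For a fixed positive band parameter, its known guarantee requires a restricted isometry constant of order $1/(\kappa r^{3/2})$, where $\kappa$ is the condition number. We determine the exact requirement. For every $r\ge4$, every $\overline X$, and every band restricted thresholding function, the algorithm converges linearly if $\delta_{3r}<\sigma_r(\overline X)/(\sqrt2\|\overline X\|_F)$, and no larger bound suffices. In the noisy case, the iterates converge to the rank constrained least squares solution, so shrinkage leaves no bias. For Lipschitz thresholding functions, we also show that any fixed operator with $\delta_{2r}$ of order $1/\kappa$ recovers all matrices of a given spectrum outside a set of exponentially small measure.

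## 1. Introduction

Low-rank matrix recovery asks for a matrix $\overline X\in\mathbb F^{n_1\times n_2}$ of rank $r$, where $\mathbb F=\mathbb R$ or $\mathbb C$, given the data

$$b=\mathscr A(\overline X)+e\in\mathbb F^d. \tag{1}$$

Here $\mathscr A$ is linear and $e$ is noise. The quality of $\mathscr A$ is usually measured by its restricted isometry constants (RIC) $\delta_k$ [2]. An absolute bound on the RIC suffices for nuclear norm minimization [2, 3] and for singular value projection [4]. These methods repeatedly compute the singular value decomposition (SVD) of full matrices.

Wei et al. [5] analyzed the Riemannian gradient method RGrad, which needs a full SVD only at initialization. They proved convergence when $\delta_{3r}\le1/(12\kappa\sqrt r)$. Zhao et al. [1] combined the tangent space projection of RGrad with a class of thresholding functions indexed by a band parameter $c\in[0,1]$. A related class had been studied for sparse vectors in [6]. The main theorem of [1] states that the resulting FBRT algorithm converges linearly if

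$$\sqrt{4+2c^2r}\,(\delta_{2r}+\delta_{3r})+(4+2c^2r)\,\delta_{2r+1}\frac{\|\overline X\|_F}{\sigma_r(\overline X)}<1. \tag{2}$$

More recent work concerns Gaussian measurements. Stöger and Zhu [7] showed that $O(\kappa^2r(n_1+n_2))$ of them suffice for factored gradient descent on a fixed positive semidefinite matrix. Cai, Wu, and Xia [8] obtained this order for Riemannian gradient descent on general matrices. It has since been reached for scaled gradient descent [9] and the Riemannian Gauss–Newton method [10]. These proofs use the independence properties of Gaussian matrices, and they do not treat shrinkage.

Three questions remain.

(I) Which RIC does FBRT actually need, and does shrinkage make the requirement stricter?

(II) The final error in the noisy bound of [1] contains the factor $\sqrt{4+2c^2r}$. Is this factor necessary?

(III) Can an RIC bound that does not depend on $r$ give recovery for operators that are not Gaussian?

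We address all three without changing the algorithm. Our main result is that, for $r\ge4$, the exact threshold for $\delta_{3r}$ is

$$\delta^\star:=\frac{\sigma_r(\overline X)}{\sqrt2\,\|\overline X\|_F}, \tag{3}$$

whatever the thresholding function. Thus the coefficient $4+2c^2r$ in (2) can be replaced by $\sqrt2$, and by nothing smaller. Next, the factor in (II) disappears when the noise is small relative to $\sigma_r(\overline X)$. Finally, a bound of order $1/\kappa$ on $\delta_{2r}$ suffices for most matrices, for every operator.

Section 2 collects notation and known results, and Section 3 recalls the algorithm. Section 4 states the theorems, Section 5 compares the conditions numerically, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations

Throughout, $1\le r<n_2\le n_1$. We write $\sigma=\sigma_r(\overline X)$, $\kappa=\sigma_1(\overline X)/\sigma$, and $\eta=\|e\|_2$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We also use the norm

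$$\|Y\|_{(k)}:=\Big(\sum_{i\le k}\sigma_i(Y)^2\Big)^{1/2}=\max\{|\langle Y,Z\rangle|:\operatorname{rank}Z\le k,\ \|Z\|_F=1\}.$$

We put $\Delta=\mathscr A^*\mathscr A-I$. For a rank $r$ matrix with compact SVD $U\Sigma V^*$, the orthogonal projection onto its tangent space $S$ is

$$\mathscr P_S(Z)=Z-(I-UU^*)Z(I-VV^*). \tag{4}$$

Every matrix in $S$ has rank at most $2r$. If $f(0)=0$ and $W=\sum_i\sigma_iu_iv_i^*$ is an SVD, then $f(W):=\sum_if(\sigma_i)u_iv_i^*$.

### 2.2. Some Useful Results

**Definition 1** (see [2]). The RIC $\delta_k$ is the least number such that $\big|\|\mathscr A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta_k\|Z\|_F^2$ whenever $\operatorname{rank}Z\le k$.

A normalized Gaussian operator has $\delta_k\le\delta$ with probability at least $1-\exp(-n_1)$ once $d\ge C\delta^{-2}kn_1$, where $C$ is absolute [11]. We use Weyl's inequality $|\sigma_i(Y)-\sigma_i(Z)|\le\|Y-Z\|$ and Mirsky's inequality [12],

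$$\sum_i(\sigma_i(Y)-\sigma_i(Z))^2\le\|Y-Z\|_F^2. \tag{5}$$

Let $\mathbb G$ be $SO(n_1)$ if $\mathbb F=\mathbb R$, and $U(n_1)$ if $\mathbb F=\mathbb C$.

**Theorem 1** (see [13, Theorem 5.17]). *There is an absolute constant $a_0>0$ with the following property. If $n_1\ge3$, $Q$ is Haar distributed on $\mathbb G$, and $F:\mathbb G\to\mathbb R$ is $1$-Lipschitz in the Frobenius norm, then*

$$\mathbb P\{F(Q)\ge\mathbb EF(Q)+t\}\le\exp(-a_0n_1t^2)\qquad(t>0).$$

## 3. Fast Band Restricted Thresholding Algorithm

**Definition 2** (see [1]). A family $(h_\tau)_{\tau\ge0}$ of nondecreasing functions on $[0,\infty)$ is a band restricted thresholding (BRT) function with band parameter $c\in[0,1]$ if

$$h_\tau(u)=0\quad(u\le\tau),\qquad u-c\tau\le h_\tau(u)\le u\quad(u>\tau).$$

Hard thresholding has $c=0$ and soft thresholding has $c=1$. In all cases $h_0(u)=u$ and $|u-h_\tau(u)|\le\tau$.

**Algorithm 1** (FBRT [1]). Set $W^{(0)}=\mathscr A^*(b)$. For $n=0,1,2,\dots$:

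1. Put $\tau_n=\sigma_{r+1}(W^{(n)})$ and $X^{(n)}=h_{\tau_n}(W^{(n)})$.
2. Let $\mathscr P_n$ be the projection onto the tangent space at $X^{(n)}$.
3. Put $W^{(n+1)}=X^{(n)}+\mathscr P_n\mathscr A^*(b-\mathscr A(X^{(n)}))$.

We omit the stopping rule and study the whole sequence. The iterates in our results all have rank exactly $r$, so step 2 is unambiguous.

The next property is needed only for Theorem 5 and its corollary.

**Definition 3.** A BRT function is *$L$-regular* if its shrinkage $g(u,\tau)=u-h_\tau(u)$ satisfies

$$|g(u,\tau)-g(u',\tau')|\le L(|u-u'|+|\tau-\tau'|)\qquad(u\ge2\tau,\ u'\ge2\tau').$$

*Remark 1.* A jump at $u=\tau$ is allowed. Hard thresholding has $L=0$, soft thresholding has $L=1$, and the arctangent function of [1] has $L=2$. The firm and SCAD functions are continuous and piecewise linear in $(u,\tau)$, so they are regular with $L$ depending only on their shape parameter.

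## 4. Analysis of the FBRT Algorithm

With $\delta^\star$ as in (3), define

$$\gamma:=\frac{\delta_{2r+1}}{\delta^\star},\qquad\theta:=\min\Big\{\sqrt{4+c^2r}\;\delta_{3r},\ \big(\sqrt2+\sqrt{3+c^2r}\big)\delta_{2r+1}\Big\}. \tag{6}$$

We begin with the noise-free case.

**Theorem 2.** *Let $b=\mathscr A(\overline X)$, and use any BRT function with band parameter $c$. If $\gamma<1$ and $\theta<1$, then for all $n\ge0$,*

$$\|X^{(n)}-\overline X\|_F\le\sqrt{4+c^2r}\;\delta_{2r+1}\|\overline X\|_F\,\rho^n,\qquad\rho:=\sqrt{\theta^2+\tfrac12(1-\theta^2)\gamma^2}<1. \tag{7}$$

*In particular, either of the following conditions is sufficient:*

*(i) $\delta_{3r}<\delta^\star$ and $(2-c^2)r\ge4$;*

*(ii) $\delta_{2r+1}<\delta^\star$ and $r\ge18$.*

The rank restriction in (i) holds for every $r\ge4$, and for every $r\ge2$ under hard thresholding. Condition (2) implies the hypotheses of Theorem 2. Moreover, $\rho\le\theta+\gamma/\sqrt2$ is at most the left side of (2), which is the rate obtained in [1].

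The converse holds for each individual matrix.

**Theorem 3.** *Fix any rank $r$ matrix $\overline X$, any BRT function, and any $\delta\in(\delta^\star,1)$. There is an operator $\mathscr A$ with $\delta_k\le\delta$ for all $k$ such that, for $b=\mathscr A(\overline X)$, every FBRT iterate has rank $r$ and satisfies $\|X^{(n)}-\overline X\|\ge\sigma$.*

**Corollary 1.** *Let $(2-c^2)r\ge4$. The supremum of those $\delta$ for which noise-free FBRT converges to $\overline X$ under every operator with $\delta_{3r}\le\delta$ equals $\delta^\star$.*

*Remark 2.* The cases not covered by Corollary 1 have $r\le3$. There the supremum lies between $\min\{\delta^\star,(4+c^2r)^{-1/2}\}$ and $\delta^\star$. These numbers differ by a factor of at most $\sqrt{5/2}$, and they agree when $\|\overline X\|_F^2\ge(2+c^2r/2)\sigma^2$.

*Remark 3.* The proof also improves the guarantee for RGrad in [5]. That method has $c=0$ and uses step sizes $s_n\in[(1+\delta_{2r})^{-1},(1-\delta_{2r})^{-1}]$. After initialization, $\Delta$ is replaced by $s_n\mathscr A^*\mathscr A-I$, whose quadratic form is bounded by $2\delta_{3r}/(1-\delta_{3r})$ on unit matrices of rank at most $3r$. Hence (7) holds with $\theta=4\delta_{3r}/(1-\delta_{3r})$, and RGrad converges whenever $\delta_{3r}<\min\{\delta^\star,1/5\}$.

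For the noisy case, put $\xi:=\|\mathscr A^*(e)\|_{(2r+1)}$. Note that $\xi\le\sqrt{1+\delta_{2r+1}}\,\eta$.

**Theorem 4.** *Use any BRT function with band parameter $c$, and assume*

$$\max\{\gamma,\theta\}+20\xi/\sigma<1. \tag{8}$$

*Then $\|\mathscr A(X)-b\|_2$ has a unique minimizer $\widehat X$ among matrices of rank at most $r$, and $\|\widehat X-\overline X\|_F\le4\xi\le5\eta$. With $\vartheta=\theta+20\xi/\sigma$,*

$$\|X^{(n)}-\widehat X\|_F\le\sqrt{4+c^2r}\,\big(\delta_{2r+1}\|\overline X\|_F+9\xi\big)\Big(\frac{1+\vartheta^2}{2}\Big)^{n/2}. \tag{9}$$

Thus, under (8), all BRT functions lead to the same limit. Its error is at most $5\eta$, whereas the final error bound in [1, Theorem 3] grows like $c\sqrt r\,\eta$.

Since $\delta^\star\le1/\sqrt{2r}$, Theorem 3 rules out an RIC bound that is independent of $r$ and valid for all matrices. Such a bound does hold for most matrices.

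**Theorem 5.** *There is an absolute constant $a_1>0$ with the following property. Let $n_1\ge3$, let $X_\circ$ have rank $r$ and condition number $\kappa$, and let the BRT function be $L$-regular. Let $\mathscr A$ be any fixed operator with*

$$\delta_{2r}\le\frac{a_1}{\kappa+L}. \tag{10}$$

*Let $\overline X=QX_\circ$ with $Q$ Haar distributed on $\mathbb G$, and let $b=\mathscr A(\overline X)$. Then, with probability at least $1-\exp(-n_1)$,*

$$\|X^{(n)}-\overline X\|_F\le\sqrt r\,2^{-n}\sigma\qquad\text{for all }n\ge0. \tag{11}$$

Only the left singular vectors are random here. The randomness can also be moved to the operator, because the iterates for $(\mathscr A(Q\,\cdot),X_\circ)$ are $Q^*$ times those for $(\mathscr A,QX_\circ)$. Conditioning on $\mathscr A$ gives the following.

**Corollary 2.** *Let $n_1\ge3$, and fix $\overline X$ and an $L$-regular BRT function. Suppose that $\mathscr A$ is random and has the same law as $\mathscr A(Q\,\cdot)$ for each $Q\in\mathbb G$. Then, in the noise-free case, (11) fails with probability at most $\exp(-n_1)+\mathbb P\{\text{(10) fails}\}$.*

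*Remark 4.* For Gaussian operators, $d\ge C(\kappa+L)^2rn_1$ therefore suffices. This is the order obtained in [8] for hard thresholding, while the RIC condition of [1] leads to order $\kappa^2r^4n_1$ for fixed $c>0$. Corollary 2 extends the order of [8] to all regular thresholding functions. It also applies to any operator satisfying (10) that is preceded by one random rotation.

## 5. Numerical Comparison

Table 1 evaluates the closed-form bounds on $\delta_{3r}$ at $\kappa=1$. No simulation is involved.

Table 1: Bounds on $\delta_{3r}$ that guarantee convergence.

| | $r=4$ | $r=25$ | $r=100$ |
|---|---|---|---|
| FBRT, $c=1$, [1, (16)] | 0.0323 | 0.00351 | 0.000483 |
| FBRT, $c=0$, [1, (16)] | 0.0833 | 0.0417 | 0.0227 |
| RGrad, [5, (15)] | 0.0417 | 0.0167 | 0.00833 |
| FBRT, any $c$, exact threshold | 0.354 | 0.141 | 0.0707 |

## 6. Conclusions

For $r\ge4$, the RIC threshold of FBRT is $\sigma_r(\overline X)/(\sqrt2\|\overline X\|_F)$. Neither this threshold nor the limit under small noise depends on the thresholding function. For regular thresholding functions, the dependence on the rank comes from an exponentially small set of matrices. We have not determined the exact threshold for nearly flat spectra with $r\le3$, nor whether $\kappa$ can be removed from (10).

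## Appendix

### Proof of Theorems 2 and 4

We first record some standard estimates. The Frobenius bound in (d) is from [5].

**Lemma A.1.** *Let $X$ have rank $r$ and tangent space $S$.*

*(a) If all matrices in $\operatorname{span}\{Y,Z\}$ have rank at most $k$, then $|\langle\Delta Y,Z\rangle|\le\delta_k\|Y\|_F\|Z\|_F$.*

*(b) If $j,l$ are positive integers and $\operatorname{rank}Y\le jr$, then $\|\Delta Y\|_{(lr)}\le\sqrt{jl}\,\delta_{2r}\|Y\|_F$.*

*(c) For every $Y$, $\|\mathscr P_SY\|_F\le\|Y\|_{(2r)}$ and $\|\mathscr P_SY\|\le2\|Y\|$.*

*(d) With $E=\overline X-X$, we have $\|(I-\mathscr P_S)\overline X\|\le\|E\|^2/\sigma$ and $\|(I-\mathscr P_S)\overline X\|_F\le\|E\|_F^2/\sigma$.*

*Proof.* The compression of the self-adjoint operator $\Delta$ to the span in (a) has norm at most $\delta_k$, which proves (a). For (b), use the SVD to split $Y$ and a test matrix into $j$ and $l$ orthogonal pieces of rank at most $r$. Apply (a) to each pair and use the Cauchy–Schwarz inequality. Part (c) follows from the rank bound on $S$ and from (4). Finally, $\overline X=\overline X\,\overline X^\dagger\overline X$ gives

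$$(I-\mathscr P_S)\overline X=(I-UU^*)E\,\overline X^\dagger E(I-VV^*),$$

where $U,V$ are the singular vectors of $X$. This proves (d). □

We will track the error of $W^{(n)}$ rather than that of $X^{(n)}$. The next lemma controls one thresholding step on the largest ball around a rank $r$ matrix that contains no matrix with $\sigma_r=\sigma_{r+1}$. For the role of such matrices in the geometry of the truncated SVD, see [14].

**Lemma A.2.** *Let $Y$ have rank $r$, put $s=\sigma_r(Y)$, and suppose $\varepsilon:=\|W-Y\|_F<s/\sqrt2$. Then $\sigma_r(W)>\tau:=\sigma_{r+1}(W)$, so $X=h_\tau(W)$ has rank $r$. Let $S$ be its tangent space, and put*

$$p=\|(I-\mathscr P_S)Y\|_F,\qquad q=\sqrt{\varepsilon^2-p^2}.$$

*Then the following hold.*

*(a) $p\le\varepsilon^2/s$ and $p\le q$.*

*(b) $\|\mathscr P_S(X-Y)\|_F\le\sqrt{3+c^2r}\,q$ and $\|X-Y\|_F\le\sqrt{4+c^2r}\,q$.*

*(c) If $Y^*G=0$ and $GY^*=0$, then $\|\mathscr P_SG\|_F\le2\|G\|q/s$.*

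*Proof.* If $\sigma_r(Z)=\sigma_{r+1}(Z)=t$, then (5) gives

$$\|Z-Y\|_F^2\ge(s-t)^2+t^2\ge s^2/2.$$

Hence $\sigma_r>\sigma_{r+1}$ throughout the ball $\mathcal B=\{Z:\|Z-Y\|_F<s/\sqrt2\}$, and in particular at $W$.

In the singular bases of $W$, with upper left blocks of size $r\times r$, write

$$W=\begin{pmatrix}\Sigma_1&0\\0&\Sigma_2\end{pmatrix},\qquad Y=\begin{pmatrix}M&B\\C&D\end{pmatrix}.$$

Put $a=\|\Sigma_1-M\|_F$, $\beta^2=\|B\|_F^2+\|C\|_F^2$, and $\mu=\sigma_r(M)$. Then $p=\|D\|_F$ and

$$\varepsilon^2=a^2+\beta^2+\|\Sigma_2-D\|_F^2. \tag{A.1}$$

The block diagonal matrices $Z=\operatorname{diag}(Z_1,Z_2)$ in $\mathcal B$ form a convex set. The continuous function $\sigma_r(Z_1)-\|Z_2\|$ has no zero on this set, since a zero would give $\sigma_r(Z)=\sigma_{r+1}(Z)$. It is positive at $W$, and therefore on the whole set. By (A.1), the set contains $\operatorname{diag}(M,\Sigma_2)$ and $\operatorname{diag}(M,D)$. Thus

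$$\mu>\tau,\qquad\mu>\|D\|. \tag{A.2}$$

In particular, $M$ is invertible. Since $Y$ has rank $r$, we have $D=CM^{-1}B$, and so

$$\|D\|_*\le\frac{\|C\|_F\|B\|_F}{\mu}\le\frac{\beta^2}{2\mu},\qquad p^2\le\|D\|\,\|D\|_*\le\frac{\beta^2}2. \tag{A.3}$$

As $\beta\le\varepsilon$, this shows that $q$ is well defined, $p\le q$, and $\beta^2\le2q^2$.

Let $M'$ be a best rank $r-1$ approximation of $M$. The matrix $\operatorname{diag}(M',0)$ is at distance at least $s$ from $Y$. Therefore

$$s^2\le\mu^2+\beta^2+p^2\le\mu^2+\tfrac32\beta^2<\mu^2+\tfrac34s^2.$$

So $\mu>s/2$, and (A.3) gives $p\le\|D\|_*\le\varepsilon^2/s$. This proves (a).

Expanding (A.1) and using (A.2) and (A.3), we obtain

$$q^2=a^2+\|\Sigma_2\|_F^2+\beta^2-2\operatorname{Re}\langle\Sigma_2,D\rangle\ge a^2+\tau^2+\beta^2-2\tau\|D\|_*\ge a^2+\tau^2.$$

Thresholding changes each diagonal entry of $\Sigma_1$ by at most $c\tau$ and removes $\Sigma_2$. Hence

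$$\|\mathscr P_S(X-Y)\|_F^2\le(a+c\sqrt r\,\tau)^2+\beta^2\le(1+c^2r)q^2+2q^2.$$

The normal component of $X-Y$ has norm $p\le q$. This proves (b).

For (c), let $U,V$ be the singular vectors of $X$, and let $U_Y$ be the left singular vectors of $Y$. Since $U_Y^*G=0$ and both column spaces have dimension $r$,

$$\|U^*G\|_F\le\|G\|\,\|(I-U_YU_Y^*)U\|_F=\|G\|\,\|(I-UU^*)U_Y\|_F\le\frac{\|G\|}s\|(I-UU^*)Y\|_F.$$

The same argument bounds $\|GV\|_F$. Consequently,

$$\|\mathscr P_SG\|_F^2\le\|U^*G\|_F^2+\|GV\|_F^2\le\frac{\|G\|^2}{s^2}(\beta^2+2p^2)\le\frac{4\|G\|^2q^2}{s^2}.\qquad\square$$

**Lemma A.3.** *Let $Y$ have rank $r$, and put $s=\sigma_r(Y)$ and $G=\mathscr A^*(b-\mathscr A(Y))$. Assume $Y^*G=0$ and $GY^*=0$. Suppose that*

$$\delta_{2r+1}\|Y\|_F+\|G\|_{(2r+1)}\le\varepsilon_*<\frac s{\sqrt2},\qquad\theta+\frac{2\|G\|}s\le\vartheta<1.$$

*Then, for all $n\ge0$,*

$$\|X^{(n)}-Y\|_F\le\sqrt{4+c^2r}\;\varepsilon_*\Big(\vartheta^2+(1-\vartheta^2)\frac{\varepsilon_*^2}{s^2}\Big)^{n/2}.$$

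*Proof.* We have $W^{(0)}=Y+\Delta Y+G$. Let $\Pi_1$ project onto the span of the columns of $Y$ and the first $r+1$ left singular vectors of $W^{(0)}$. Define $\Pi_2$ in the same way on the right.

The matrix $\Pi_1W^{(0)}\Pi_2$ retains the first $r+1$ singular triplets of $W^{(0)}$. Its remaining part is orthogonal to them on both sides and has norm at most $\tau_0$. It therefore produces the same $\tau_0$ and the same $X^{(0)}$. Both projections have rank at most $2r+1$ and $Y=\Pi_1Y\Pi_2$, so Lemma A.1(a) gives

$$\varepsilon_0:=\|\Pi_1W^{(0)}\Pi_2-Y\|_F=\|\Pi_1(\Delta Y+G)\Pi_2\|_F\le\varepsilon_*.$$

For $n\ge1$, put $\varepsilon_n=\|W^{(n)}-Y\|_F$. Suppose $\varepsilon_n\le\varepsilon_*$ for some $n\ge0$. Let $p,q$ be given by Lemma A.2, applied to the compressed matrix if $n=0$. With $E=Y-X^{(n)}$,

$$W^{(n+1)}-Y=-(I-\mathscr P_n)Y+\mathscr P_n(\Delta E+G). \tag{A.4}$$

Every linear combination of $E$ and a tangent matrix has rank at most $3r$. Thus $\|\mathscr P_n\Delta E\|_F\le\delta_{3r}\|E\|_F$. We may also split $E$ into $\mathscr P_nE$ and $(I-\mathscr P_n)Y$, the latter of rank at most $r$. Lemma A.1(a)–(c) then gives

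$$\|\mathscr P_n\Delta E\|_F\le\delta_{2r}\|\mathscr P_nE\|_F+\sqrt2\,\delta_{2r}\,p.$$

By Lemma A.2(a) and (b), these two estimates yield $\|\mathscr P_n\Delta E\|_F\le\theta q$. By Lemma A.2(c), the second term of (A.4) has norm at most $\vartheta q$. The two terms of (A.4) are orthogonal, so

$$\varepsilon_{n+1}^2\le p^2+\vartheta^2q^2=\vartheta^2\varepsilon_n^2+(1-\vartheta^2)p^2\le\Big(\vartheta^2+(1-\vartheta^2)\frac{\varepsilon_*^2}{s^2}\Big)\varepsilon_n^2.$$

The last factor is less than $1$, so the induction continues. Lemma A.2(b) and $q\le\varepsilon_n$ finish the proof. □

*Proof of Theorem 2.* Apply Lemma A.3 with $Y=\overline X$, $G=0$, $\vartheta=\theta$, and $\varepsilon_*=\delta_{2r+1}\|\overline X\|_F=\gamma\sigma/\sqrt2$. This gives (7).

In both (i) and (ii) we have $\gamma<1$. Recall that $\delta^\star\le1/\sqrt{2r}$. In case (i), $\sqrt{4+c^2r}\le\sqrt{2r}$, so $\theta<1$. In case (ii), we use $\sqrt{2/r}+\sqrt{1+3/r}\le\sqrt2$, which holds at $r=18$ and hence for all larger $r$. Again $\theta<1$. □

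*Proof of Theorem 4.* Since $\theta<1$, we have $\delta_{2r}\le\delta_{2r+1}<1/2$. The objective is thus coercive on the closed set of matrices of rank at most $r$, and a minimizer exists. Let $\widehat X$ be any minimizer and put $H=\widehat X-\overline X$. Comparing the objective at $\widehat X$ and $\overline X$ gives

$$\tfrac12\|H\|_F^2\le\|\mathscr A(H)\|_2^2\le2\operatorname{Re}\langle H,\mathscr A^*(e)\rangle\le2\xi\|H\|_F.$$

Hence $\|H\|_F\le4\xi$ and $s:=\sigma_r(\widehat X)\ge\sigma-4\xi\ge4\sigma/5$.

Put $G=\mathscr A^*(b-\mathscr A(\widehat X))$. Differentiating the objective along $(I+tK)\widehat X$ and $\widehat X(I+tK)$, for arbitrary square matrices $K$, gives $G\widehat X^*=0$ and $\widehat X^*G=0$. Since $G=\mathscr A^*(e)-\mathscr A^*\mathscr A(H)$,

$$\|G\|_{(2r+1)}\le\xi+(1+\delta_{2r+1})\|H\|_F\le7\xi.$$

It follows that $2\|G\|/s\le20\xi/\sigma$ and

$$\delta_{2r+1}\|\widehat X\|_F+\|G\|_{(2r+1)}\le\varepsilon_*:=\delta_{2r+1}\|\overline X\|_F+9\xi.$$

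By (8), $\sqrt2\,\varepsilon_*\le\gamma\sigma+13\xi<\sigma-7\xi\le s$. Lemma A.3 with $Y=\widehat X$ now gives (9). The same sequence converges to every minimizer, so the minimizer is unique. □

### Proof of Theorem 3

For $x\in\mathbb R^{r+1}$, let $\operatorname{Diag}(x)$ be the $n_1\times n_2$ matrix whose diagonal begins with $x$ and whose other entries vanish. After a change of orthonormal bases, $\overline X=\operatorname{Diag}(\bar x)$ with $\bar x=(\sigma_1,\dots,\sigma_{r-1},\sigma,0)$.

Since $\delta>\delta^\star$, we can choose $t>\sigma/2$ so that

$$z=(0,\dots,0,-\sigma/2,\,t)\quad\text{satisfies}\quad\|z\|_2<\delta\|\bar x\|_2.$$

A multiple of a Householder reflection gives a real symmetric matrix $K_0$ with $K_0\bar x=z$ and $\|K_0\|<\delta$.

Let $K$ be any real symmetric matrix with $K\bar x=z$ and $\|K\|\le\delta$. Define $\mathscr A$ by applying $(I+K)^{1/2}$ to the first $r+1$ diagonal entries and listing all other entries unchanged. Then $\delta_k\le\delta$ for every $k$, and

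$$W^{(0)}=\operatorname{Diag}(\sigma_1,\dots,\sigma_{r-1},\sigma/2,t).$$

Thus $\tau_0=\sigma/2$ and $X^{(0)}=\operatorname{Diag}(x^0)$. The vector $x^0$ does not depend on $K$, and its support is exactly $\Omega=\{1,\dots,r+1\}\setminus\{r\}$.

Let $\Pi_\Omega$ be the coordinate projection onto $\Omega$, and define

$$x^{n+1}=\Pi_\Omega(\bar x+z-Kx^n). \tag{A.5}$$

If $X^{(n)}=\operatorname{Diag}(x^n)$ and $x^n$ has support exactly $\Omega$, then (4) gives $W^{(n+1)}=\operatorname{Diag}(x^{n+1})$. This matrix has rank at most $r$, so $\tau_{n+1}=0$ and $X^{(n+1)}=W^{(n+1)}$. It remains to choose $K$ so that no coordinate in $\Omega$ ever vanishes.

Since $\bar x_r\ne0$, neither $x^0$ nor any coordinate vector indexed by $\Omega$ is parallel to $\bar x$. Hence there is a real vector $w\perp\bar x$ with $w^Tx^0\ne0$ and $w_i\ne0$ for all $i\in\Omega$. Take $K=K_0+\lambda ww^T$, which is admissible for small $|\lambda|$. By (A.5), for $n\ge1$ the vector $x^n$ is a polynomial in $\lambda$ whose coefficient of $\lambda^n$ is

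$$(-1)^n(w^Tx^0)\,\|\Pi_\Omega w\|_2^{2n-2}\,\Pi_\Omega w.$$

Each $x_i^n$ with $i\in\Omega$ is therefore a nonzero polynomial. Choose a small $\lambda$ outside the countable set of all their roots. Then every $X^{(n)}$ has rank $r$ and its $(r,r)$ entry is zero. Hence $\|X^{(n)}-\overline X\|\ge\sigma$. □

### Proof of Theorem 5

As in [7, 8], we control the spectral norm of the error for $O(\log r)$ steps by a net argument, and then use local convergence in the Frobenius norm. Those papers compare the iterates with virtual sequences built from Gaussian measurements. Here the operator is fixed, and we compare the runs for two rotations of the target.

Rescaling preserves $c$ and $L$, so we assume $\sigma=1$. Put

$$E_{-1}=\overline X,\qquad E_n=\overline X-X^{(n)},\qquad N_n=\Delta E_{n-1},\qquad\alpha_n=2^{-n-9}\qquad(n\ge0).$$

The iteration becomes

$$W^{(0)}=\overline X+N_0,\qquad W^{(n+1)}=\mathscr P_n(\overline X+N_{n+1}). \tag{A.6}$$

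Call $Q$ *good up to $n$* if $\|N_j\|\le\alpha_j$ for $0\le j\le n$. Every $Q$ is good up to $-1$.

**Lemma A.4.** *If $Q$ is good up to $n$, then for $0\le j\le n$,*

$$\tau_j\le\|W^{(j)}-\overline X\|\le3\alpha_j,\qquad\|E_j\|\le6\alpha_j.$$

*In particular, $\sigma_r(W^{(j)})\ge3/4$, $\tau_j\le1/4$, and $X^{(j)}$ has rank $r$.*

*Proof.* By Weyl's inequality and $\|X^{(j)}-W^{(j)}\|\le\tau_j$, all assertions at index $j$ follow from $\|W^{(j)}-\overline X\|\le3\alpha_j$. This holds for $j=0$. If it holds at $j<n$, then (A.6) and Lemma A.1(c) and (d) give

$$\|W^{(j+1)}-\overline X\|\le36\alpha_j^2+2\alpha_{j+1}\le3\alpha_{j+1}.\qquad\square$$

**Lemma A.5.** *If $\delta_{2r}\le1/10$ and $\varepsilon:=\|E_n\|_F\le1/(60\sqrt r)$, then $\|E_{n+1}\|_F\le\varepsilon/2$.*

*Proof.* We have $\sigma_r(X^{(n)})\ge1-\varepsilon>0$. Write $W=W^{(n+1)}$. Lemma A.1 gives

$$\|W-\overline X\|_F\le\varepsilon^2+2\delta_{2r}\varepsilon,\qquad\|W-X^{(n)}\|_F\le(1+2\delta_{2r})\varepsilon\le2\varepsilon.$$

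In the singular bases of $X^{(n)}$, we can therefore write $W=\begin{pmatrix}M&B\\C&0\end{pmatrix}$, with $\sigma_r(M)\ge1-3\varepsilon\ge1/2$ and $\|B\|_F^2+\|C\|_F^2\le4\varepsilon^2$. Replacing the zero block by $CM^{-1}B$ gives a rank $r$ matrix. Hence $\tau_{n+1}\le\|CM^{-1}B\|\le4\varepsilon^2$.

The best rank $r$ approximation of $W$ is within $2\|W-\overline X\|_F$ of $\overline X$ and within $\sqrt r\,\tau_{n+1}$ of $X^{(n+1)}$. Thus

$$\|E_{n+1}\|_F\le(6\sqrt r\,\varepsilon+4\delta_{2r})\varepsilon\le\varepsilon/2.\qquad\square$$

The next lemma is a low-rank form of the Lipschitz estimate in [15].

**Lemma A.6.** *Let $\sigma_{r+1}(W),\sigma_{r+1}(W')\le1/4$. If $f:[0,\infty)\to\mathbb R$ is $K$-Lipschitz and vanishes on $[0,1/4]$, then*

$$\|f(W)-f(W')\|_F\le K\|W-W'\|_{(2r)}.$$

*Proof.* Let $\Pi_1$ and $\Pi_2$ project onto the spans of the first $r$ left and right singular vectors, respectively, of both matrices. As in Lemma A.3, compression by $\Pi_1,\Pi_2$ leaves $f(W)$ and $f(W')$ unchanged. Also $\|\Pi_1(W-W')\Pi_2\|_F\le\|W-W'\|_{(2r)}$. It therefore suffices to prove the bound with the Frobenius norm on the right.

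Extend $f$ to an odd $K$-Lipschitz function. For Hermitian $H,H'$ with orthonormal eigenvectors $y_i,y_j'$ and eigenvalues $\lambda_i,\lambda_j'$, the eigenvalue functional calculus gives

$$\|f(H)-f(H')\|_F^2=\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2|\langle y_i,y_j'\rangle|^2\le K^2\|H-H'\|_F^2.$$

Apply this to $H=\begin{pmatrix}0&W\\W^*&0\end{pmatrix}$ and the corresponding $H'$. □

**Lemma A.7.** *Assume $1536(\kappa+L)\delta_{2r}\le\lambda\le1/2$. Let $Q,Q'$ be good up to $n-1$, and mark the quantities for $Q'$ with a prime. Suppose that $|\tau_j-\tau_j'|\le\alpha_j/\sqrt r$ for $0\le j<n$. Then*

$$\|N_n-N_n'\|_{(2r)}\le\lambda\alpha_n\ell,\qquad\text{where }\ell:=1+\|Q-Q'\|_F.$$

*Proof.* Put $O=Q(Q')^*$. For each matrix $Y'$ of the second run, write $\widetilde Y=OY'$. Then $O\overline X'=\overline X$. Since $\|O-I\|_F\le\ell$,

$$\|\widetilde Y-Y'\|_F\le\ell\,\|Y'\|. \tag{A.7}$$

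The rotated run satisfies (A.6) with the same target $\overline X$, with $\widetilde N_j$ in place of $N_j$, and with the tangent projections $\widetilde{\mathscr P}_j$ at $\widetilde X^{(j)}=h_{\tau_j'}(\widetilde W^{(j)})$.

Put $w_j=\|W^{(j)}-\widetilde W^{(j)}\|_{(2r)}$. We prove by induction that

$$\|N_j-N_j'\|_{(2r)}\le\lambda\alpha_j\ell\quad(0\le j\le n),\qquad w_j\le2\alpha_j\ell\quad(0\le j<n). \tag{A.8}$$

The matrix $E_{j-1}-E'_{j-1}$ has rank at most $4r$, so Lemma A.1(b) gives

$$\|N_j-N_j'\|_{(2r)}\le3\delta_{2r}\|E_{j-1}-E_{j-1}'\|_F. \tag{A.9}$$

For $j=0$, the right side is at most $3\delta_{2r}\kappa\ell\le\lambda\alpha_0\ell$. Now let $j<n$. Assume the first bound of (A.8) at $j$ and, if $j\ge1$, the second at $j-1$.

*Bound of $w_j$.* By (A.7),

$$\|N_j-\widetilde N_j\|_{(2r)}\le(\lambda+1)\alpha_j\ell\le\tfrac32\alpha_j\ell.$$

This settles $j=0$. For $j\ge1$, put $Y=\overline X+N_j$. Then

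$$W^{(j)}-\widetilde W^{(j)}=(\mathscr P_{j-1}-\widetilde{\mathscr P}_{j-1})Y+\widetilde{\mathscr P}_{j-1}(N_j-\widetilde N_j).$$

Let $U,V$ and $\widetilde U,\widetilde V$ be the singular vectors of $X^{(j-1)}$ and $\widetilde X^{(j-1)}$. Apply Lemma A.6 to the function that equals $0$ on $[0,1/4]$, equals $1$ on $[3/4,\infty)$, and is linear in between. It gives $\|UV^*-\widetilde U\widetilde V^*\|_F\le2w_{j-1}$. Since $UU^*=(UV^*)(UV^*)^*$, and similarly for $VV^*$,

$$\|UU^*-\widetilde U\widetilde U^*\|_F\le4w_{j-1},\qquad\|VV^*-\widetilde V\widetilde V^*\|_F\le4w_{j-1}.$$

By (4),

$$(\mathscr P_{j-1}-\widetilde{\mathscr P}_{j-1})Y=(UU^*-\widetilde U\widetilde U^*)Y(I-VV^*)+(I-\widetilde U\widetilde U^*)Y(VV^*-\widetilde V\widetilde V^*).$$

We have $Y(I-VV^*)=(E_{j-1}+N_j)(I-VV^*)$, whose spectral norm is at most $7\alpha_{j-1}$ by Lemma A.4. The same bound holds for $(I-\widetilde U\widetilde U^*)Y$, using $\widetilde E_{j-1}$. Therefore

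$$w_j\le56\alpha_{j-1}w_{j-1}+\tfrac32\alpha_j\ell\le\tfrac18w_{j-1}+\tfrac32\alpha_j\ell\le2\alpha_j\ell.$$

*Bound of $N_{j+1}-N'_{j+1}$.* Let $f$ equal $0$ on $[0,1/4]$, equal $h_{\tau_j}$ on $[3/4,\infty)$, and be linear in between. By regularity, $f$ is $(L+2)$-Lipschitz. Moreover, $X^{(j)}=f(W^{(j)})$ and

$$\|f(\widetilde W^{(j)})-\widetilde X^{(j)}\|_F\le L\sqrt r\,|\tau_j-\tau_j'|\le L\alpha_j.$$

Lemma A.6, Lemma A.4, and (A.7) now give

$$\|E_j-E_j'\|_F\le\|X^{(j)}-\widetilde X^{(j)}\|_F+\|\widetilde E_j-E_j'\|_F\le(L+2)w_j+L\alpha_j+6\alpha_j\ell\le(3L+10)\alpha_j\ell.$$

By (A.9),

$$\|N_{j+1}-N'_{j+1}\|_{(2r)}\le6(3L+10)\delta_{2r}\,\alpha_{j+1}\ell\le\lambda\alpha_{j+1}\ell.$$

This completes the induction. □

*Proof of Theorem 5.* Let $\lambda\in(0,1/2]$ be an absolute constant, fixed below, and put $a_1=\lambda/1536$ and $T=\lceil\log_2r\rceil$.

Suppose first that $Q$ is good up to $T$. By Lemma A.4,

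$$\|E_n\|_F\le6\sqrt{2r}\,\alpha_n\le\frac{\sqrt r}{60}\,2^{-n}\qquad(0\le n\le T).$$

In particular, $\|E_T\|_F\le1/(60\sqrt r)$. Repeated use of Lemma A.5 gives (11) for all $n$. It remains to bound the probability that $Q$ is not good up to $T$.

Choose $1/4$-nets of the unit spheres of $\mathbb F^{n_1}$ and $\mathbb F^{n_2}$, each with at most $9^{2n_1}$ points. Every matrix $N$ satisfies $\|N\|\le2\max\operatorname{Re}(u^*Nv)$, where $u,v$ range over the nets.

Fix $n\le T$, net points $u,v$, and integers $k_0,\dots,k_{n-1}\in[0,3\sqrt r]$. Let $\mathcal E$ be the set of those $Q$ that are good up to $n-1$ and satisfy

$$\lfloor\sqrt r\,\tau_j/\alpha_j\rfloor=k_j\quad(0\le j<n),\qquad\operatorname{Re}(u^*N_nv)>\alpha_n/2.$$

If $Q$ is not good up to $T$, take the first $n$ with $\|N_n\|>\alpha_n$. Lemma A.4 shows that $Q$ lies in one of these sets. Since $r<n_1$, their number is at most

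$$(T+1)\,9^{4n_1}(4\sqrt r)^T\le\exp(C_0n_1),$$

where $C_0$ is absolute.

Choose $J\in\mathbb G$ with $J^2=I$ and $JX_\circ=-X_\circ$. For example, let $J$ be $-I$ on an even-dimensional subspace containing the columns of $X_\circ$, and $I$ on its orthogonal complement. Such a subspace exists because $r<n_1$. For $Q\in\mathcal E$, replacing $Q$ by $QJ$ changes the signs of $\overline X$, of the iterates before step $n$, and of $N_0,\dots,N_n$. It leaves $\tau_0,\dots,\tau_{n-1}$ unchanged.

Suppose $\mathcal E$ is nonempty, and take any $Q\in\mathcal E$ and $Q'\in\mathcal EJ$. Lemma A.7 applies to this pair and gives

$$\alpha_n<\operatorname{Re}\big(u^*(N_n-N_n')v\big)\le\lambda\alpha_n(1+\|Q-Q'\|_F).$$

So $\mathcal E$ and $\mathcal EJ$ are at distance at least $1/\lambda-1\ge1/(2\lambda)$. Consider the function

$$F(Q)=\tfrac12\big(\operatorname{dist}(Q,\mathcal EJ)-\operatorname{dist}(Q,\mathcal E)\big).$$

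It is $1$-Lipschitz and is at least $1/(4\lambda)$ on $\mathcal E$. Its mean is zero because $F(QJ)=-F(Q)$. Theorem 1 yields

$$\mathbb P(\mathcal E)\le\exp\big(-a_0n_1/(16\lambda^2)\big).$$

Fix $\lambda$ so small that $a_0/(16\lambda^2)\ge C_0+1$. By the union bound, $Q$ fails to be good up to $T$ with probability at most $\exp(-n_1)$. □
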